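\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}

\begin{document}

\title{Donor-Free Moment Estimation and an Exact Identification Threshold for Covariates That Are Never Observed Together}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clinical studies often record different covariates on different subjects, and some covariates may never be measured together. Imputation then lacks donors, and the covariance matrix cannot be estimated. We determine exactly which collections of missing-data patterns still identify a linear regression for a generic covariate distribution. Suppose that the first $m$ conditional moments of the error are constant, so that $m=2$ is the homoscedastic model. We attach a number $\kappa_m$ to the patterns and prove that the $p$ slopes are generically identified if and only if $\kappa_m>p+m$. This number is governed by the bipartite components of the graph of pairs that are never observed together. About $\log_2p$ such components can suffice, even when every covariate belongs to such a pair. With independent errors, one bipartite component is necessary and sufficient. Above the threshold, a method that we call donor-free moment estimation (DOME) is root-$n$ consistent without smoothing.

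\medskip
\noindent\textbf{Keywords}: missing covariates, generic identification, data combination, estimating equations, linear regression
\end{abstract}

\section{Introduction}
In studies of prognostic markers, the outcome is usually recorded for everyone, while the list of markers changes from patient to patient. When no patient has the full list, complete-case analysis is impossible. Other approaches combine pairwise covariances \cite{Yu} or impute from overlapping patterns \cite{Xue}. For individual-specific patterns, Lin et al.\ \cite{Lin} proposed an iterative least-squares method, and Zhan et al.\ \cite{Zhan} proposed projective resampling imputation mean estimation (PRIME). One stated advantage of PRIME is that it needs no complete record.

However, PRIME imputes $X_j$ for a subject with observed set $A$ by averaging over \emph{donors}, the subjects observed on $A\cup\{j\}$. If no record is complete, a maximal pattern has no donors. If two covariates are never observed together, even their covariance is unavailable. This raises a question that comes before the choice of estimator: which collections of incomplete patterns determine the coefficients at all?

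Earlier work treats the worst case or adds structure. The minimax rates of Risebrow and Berrett \cite{Risebrow} involve the reciprocal of the number of subjects on whom two blocks are jointly observed, so they require every pair to overlap. Kitagawa and Sawada \cite{Kitagawa} bound the coefficients by combining regressions of one outcome on different covariates. D'Haultfoeuille et al.\ \cite{DGM} give sharp bounds when the outcome and some covariates lie in separate files. A variable common to all files can serve as an instrument \cite{Ridder}. Closest in spirit to our work, Guo et al.\ \cite{Guo} recover the effect of an unobserved covariate from the skewness of residuals, assuming independent covariates and Gaussian errors. Identification of slopes through non-normality goes back to the errors-in-variables literature \cite{Geary,Reiersol}. We know of no criterion that covers arbitrary patterns and unrestricted dependence among the covariates.

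In this study, we give such a criterion. The idea is that unobservable products can cancel. For example, if $Y=\beta_1X_1+\beta_2X_2+\varepsilon$ and $E(\varepsilon\mid X)=0$, then
\[
\varepsilon(\beta_1X_1-\beta_2X_2)=\beta_1X_1Y-\beta_2X_2Y-\beta_1^2X_1^2+\beta_2^2X_2^2
\]
has mean zero and does not involve $X_1X_2$. Our contributions are as follows. First, we count all identities of this kind; their number can be exponential in $p$. Second, we show that they locally exhaust the information in the observed distributions, and we obtain a necessary and sufficient condition for generic global identification. Third, we obtain the corresponding condition for independent errors. Fourth, we turn the identities into a root-$n$ consistent estimator. The identities resemble the abelian relations of web geometry \cite{Pereira}, and we count them using Macaulay's inverse systems \cite{Iarrobino}. Odd cycles also decide the identification of single-factor models \cite{Stanghellini}, although there they help and here they obstruct.

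Section \ref{s2} describes the model and the estimator, and Section \ref{s3} states the theorems. Section \ref{s4} works through three scenarios, and Section \ref{s5} concludes. All proofs are in the Appendix.

\section{Donor-free moment estimation (DOME)}\label{s2}
\subsection{Model and estimation by DOME}
Let $Y$ be the response and $X\in\R^p$ the covariate vector. For an integer $m\ge1$, the model $\cM_m$ is
\begin{equation}\label{model}
Y=X^\top\beta+\varepsilon,\qquad E(\varepsilon^k\mid X)=\mu_k\quad(k=1,\dots,m),
\end{equation}
with unknown $\theta_0=(\beta,\mu)\in\R^{p+m}$ and an unrestricted law of $X$. The constant $\mu_1$ is the intercept. Thus $\cM_1$ is the conditional mean model, and $\cM_2$ is the model of \cite{Zhan} with an intercept added. The model $\cM_\infty$ requires $\varepsilon$ to be independent of $X$.

We observe $n$ independent copies of $(A,X_A,Y)$, where $A\subset\{1,\dots,p\}$ lists the recorded covariates. The \emph{design} $\cA$ is the collection of patterns with positive probability. A set of covariates is \emph{available} if some pattern contains it. The \emph{identified set} $\Theta_I$ consists of the parameters $\theta=(b,\nu)$ of all laws in $\cM_m$ that reproduce the true law of $(X_A,Y)$ for every $A\in\cA$.

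Let $\cW$ be the span of the monomials $x^\alpha y^k$ such that $k\le m$ and $\{j:\alpha_j>0\}$ is available. The mean of any such monomial can be estimated directly. Put
\[
(R_bF)(x)=F(x,b^\top x),\qquad \cK(b)=\{F\in\cW:R_bF=0\},\qquad \kappa_m=\dim\cK(\one),
\]
where $\one=(1,\dots,1)^\top$. We call the elements of $\cK(b)$ \emph{relations}. If no entry of $b$ is zero, the map
\[
F\mapsto F_b,\qquad F_b(x,y)=F(b_1x_1,\dots,b_px_p,y),
\]
is a degree-preserving isomorphism from $\cK(\one)$ onto $\cK(b)$.

To account for the error, let $M_\nu(s)=1+\sum_{k=1}^m\nu_ks^k/k!$. The operator $M_\nu(\partial_y)$ is invertible on $\cW$, because $\partial_y^{m+1}=0$ there. Taylor's formula and (\ref{model}) give
\begin{equation}\label{taylor}
E\{F(X,Y)\mid X\}=\{M_\mu(\partial_y)F\}(X,\beta^\top X)\qquad(F\in\cW).
\end{equation}
Hence, given finite moments, the true parameter solves
\begin{equation}\label{ee}
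E\big[\{M_\nu(\partial_y)^{-1}F\}(X,Y)\big]=0\qquad(F\in\cK(b)).
\end{equation}
The left side depends only on the observed laws, so every point of $\Theta_I$ solves (\ref{ee}) as well. Algorithm \ref{alg} fits the sample version over a compact set $\Theta$.

\begin{algorithm}[ht]
\caption{DOME}\label{alg}
\textbf{Input:} the sample, the design $\cA$, the order $m$ and the set $\Theta$\\
\textbf{Output:} $\hat\theta$
\begin{algorithmic}[1]
\State If $\kappa_m<\infty$, list a basis of $\cK(\one)$. Otherwise list the relations (\ref{iso}) below.
\State For each listed $F$, expand $M_\nu(\partial_y)^{-1}F_b$ in monomials. Use the coefficients as one row of a matrix $C(\theta)$.
\State Average each monomial over the subjects on whom it is observed, giving a vector $\hat\omega$.
\State \Return a minimizer $\hat\theta$ of $\|C(\theta)\hat\omega\|^2$ over $\Theta$.
\end{algorithmic}
\end{algorithm}

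\subsection{Relations from the graph of unavailable pairs}
Let $H$ be the graph on $\{1,\dots,p\}$ whose edges are the pairs that are \emph{not} available. Write $\ell=x_1+\dots+x_p$ and $e=y-\ell$. If $H$ has an isolated vertex, say $1$, then $x_1^ke$ is a relation for every $k$. This is the familiar case of a common instrument, and we use
\begin{equation}\label{iso}
x_1^ke\quad(1\le k\le p),\qquad y^ke\quad(0\le k<m).
\end{equation}

Suppose instead that no vertex is isolated. Let $c$ be the number of bipartite connected components of $H$. If the $a$th of them has sides $V_a^+$ and $V_a^-$, set
\[
u_a=\sum_{j\in V_a^+}x_j-\sum_{j\in V_a^-}x_j,\qquad z_a=\sum_{j\in V_a^+\cup V_a^-}x_j .
\]
The coefficient of $x_ix_j$ in $\ell u_a$ vanishes on every edge $\{i,j\}$. Therefore
\begin{equation}\label{basic}
y^ke,\quad y^keu_1,\quad\dots,\quad y^keu_c\qquad(0\le k<m)
\end{equation}
are linearly independent relations. There may be many more. We call the design \emph{pair-determined} if every set containing no edge of $H$ is available.

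\section{Theoretical properties}\label{s3}
Put $N=2m+c-1$ if $H$ has no isolated vertex, and $N=\max(p+1,m)$ otherwise. The results use the conditions below.
\begin{description}
\item[(C1)] $A$ is independent of $(X,Y)$, and each covariate belongs to some pattern.
\item[(C2)] $\beta_j\ne0$ for every $j$.
\item[(C3)] $X$ and $Y$ have finite moments of order $N$.
\item[(C4)] $(X,Y)$ has a density $f$ on $Q\times\R$, where $Q$ is a compact box. For some constant $C_0$ and some interval $J$ of positive length, the density $\varphi$ of $X$ is at most $C_0$, and $f\ge1/C_0$ on $Q\times J$.
\end{description}

Condition (C2) concerns only the true slope; competing slopes may have zero entries. Condition (C4) is used only to prove failure of identification. It holds, for example, when $\varphi$ is bounded above and away from zero on $Q$ and the error is an independent normal variable.

For Theorem \ref{t2}(a), the independence in (C1) can be relaxed to allow missingness driven by the error, as in the simulations of \cite{Zhan}. Suppose only that $A$ is independent of $X$ and that $E(\varepsilon^k\mid X,A)=E(\varepsilon^k\mid A)$ for $k\le m$. For $S\in\cA$, as formal series in $s$ modulo $s^{m+1}$,
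\[
\frac{E\{g(X_S)\exp(sY)\mid A=S\}}{E\{\exp(sY)\mid A=S\}}
=\frac{E\{g(X_S)\exp(s\beta^\top X)\}}{E\{\exp(s\beta^\top X)\}}
=\frac{E\{g(X_S)\exp(sY)\}}{E\{\exp(sY)\}}.
\]
So the observed laws still determine every mean in (\ref{ee}).

Fix the design, the model and $\beta$. A statement holds for \emph{generic $X$} if it holds whenever a certain nonzero polynomial in finitely many moments of $X$ does not vanish. We say that $\beta$ is \emph{generically identified} if, for generic $X$ and with sufficiently many finite moments of $(X,Y)$, no law in the model with another slope has the same observed laws.

\begin{theorem}\label{t1}
Suppose (C1) holds. If $H$ has an isolated vertex, then $\kappa_m=\infty$. Otherwise every element of $\cK(\one)$ has degree at most $2m+c-1$, and
\[
m(c+1)\ \le\ \kappa_m\ \le\
\begin{cases}
2^c\,m(m+1)/2,&\text{if $H$ is bipartite},\\
2^c\,m,&\text{if $H$ is not bipartite}.
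\end{cases}
\]
The upper bound is an equality for every pair-determined design.
\end{theorem}

In particular, a finite $\kappa_m$ is always the nullity of an explicit integer matrix, that of $R_\one$ on the elements of $\cW$ of degree at most $N$.

\begin{theorem}\label{t2}
Suppose (C1)--(C3) hold and $m<\infty$. Then $\beta$ is generically identified in $\cM_m$ if and only if
\[
\kappa_m>p+m .
\]
More precisely, the following statements hold, with genericity depending on moments of order at most $N$.
\begin{itemize}
\item[(a)] If $\kappa_m>p+m$, then $\Theta_I=\{\theta_0\}$ for generic $X$.
\item[(b)] If $\kappa_m=p+m$, then $\Theta_I$ is finite for generic $X$. However, for every $N'\ge N$, the laws admitting a second slope realize a nonempty open set of values of the moments of $X$ up to order $N'$.
\item[(c)] If $\kappa_m<p+m$ and (C4) holds, then for generic $X$ the set $\Theta_I$ is, near $\theta_0$, a smooth manifold of dimension $p+m-\kappa_m$. Its only point with slope $\beta$ is $\theta_0$.
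\end{itemize}
\end{theorem}

\begin{theorem}\label{t3}
Suppose (C1) and (C2) hold. Then $\beta$ is generically identified in $\cM_\infty$ if and only if $H$ has a bipartite component, where an isolated vertex counts as one.
\end{theorem}

For the last result, let $\omega$ be the population value of $\hat\omega$, let $G$ be the derivative of $C(\theta)\omega$ at $\theta_0$, and let $\pi_S=P(S\subset A)$. For monomials $w,w'$ involving the covariate sets $S,S'$, put
\[
\Omega_{ww'}=\frac{\pi_{S\cup S'}}{\pi_S\pi_{S'}}\operatorname{Cov}\{w(X,Y),w'(X,Y)\}.
\]

\begin{theorem}\label{t4}
Suppose (C1) and (C2) hold, $\kappa_m>p+m$, and $(X,Y)$ has finite moments of order $2N$. Let $\theta_0$ be interior to a compact set $\Theta$ on which no slope entry vanishes. Then, for generic $X$, the matrix $G$ has full column rank and
\[
\sqrt n(\hat\theta-\theta_0)\to\mathcal N(0,D\Omega D^\top)\quad\text{in distribution},\qquad D=(G^\top G)^{-1}G^\top C(\theta_0).
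\]
\end{theorem}

Genericity cannot be dropped when $H$ has an edge $\{i,j\}$. If $(X,Y)$ is nondegenerate normal, a small change in $\operatorname{Cov}(X_i,X_j)$ changes the slope and leaves all observed laws intact.

\section{Worked scenarios}\label{s4}
The conclusions in this section are exact consequences of the theorems. No simulation is involved.

\subsection{Scenario 1: Two files with no common covariate}
Let $\cA$ consist of two nonempty complementary sets. Then $H$ is complete bipartite and $\kappa_m=m(m+1)$. The slopes are generically identified exactly when $p<m^2$. Under homoscedasticity this allows two or three covariates. With four, generically only finitely many slopes remain. With independent errors, any $p$ is allowed.

For $p=m=2$, center all variables and write $U_j=\beta_jX_j$. The error variance is $\sigma^2=E\{Y(Y-U_1-U_2)\}$, and the two slopes satisfy four equations:
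\begin{align*}
E\{Y(U_1-U_2)\}&=E(U_1^2-U_2^2),\\
E\{Y^2(U_1-U_2)\}&=E\{Y(U_1^2-U_2^2)\},\\
E\{Y^2(U_1+U_2)\}&=3E\{Y(U_1^2+U_2^2)\}-2E(U_1^3+U_2^3),\\
E[U_1^2\{(Y-U_1)^2-\sigma^2\}]&=E[U_2^2\{(Y-U_2)^2-\sigma^2\}].
\end{align*}

\subsection{Scenario 2: One panel from each of several pairs}
Divide the covariates into $2c$ nonempty panels, arranged in $c$ pairs. Each subject receives one panel from each pair, and all $2^c$ choices occur. No subject has a donor for any missing covariate. The design is pair-determined and $H$ is bipartite, so the criteria are
\[
2^c>p+1\quad\text{in }\cM_1,\qquad 3\cdot2^c>p+2\quad\text{in }\cM_2 .
\]
In $\cM_1$, a basis of relations is $e\prod_{a\in S}u_a$, $S\subset\{1,\dots,c\}$. With one covariate per panel, four covariates are therefore not generically identified, but six are. For $p=36$, the size of the kidney injury regression in \cite{Zhan}, the homoscedastic model needs exactly four pairs of panels or more.

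\subsection{Scenario 3: Three or more disjoint files}
Let $\cA$ be a partition into at least three sets. Then $H$ is connected and contains a triangle, so $\kappa_m=m$. Under (C4), the identified set generically has local dimension $p$ for every finite $m$. Independence of the error does not restore generic identification, in contrast with Scenario 1.

\section{Conclusions}\label{s5}
A linear regression can be identified and estimated at the root-$n$ rate although no missing value has a donor and the covariance matrix is only partly observable. For every design, generic identification is decided by comparing $\kappa_m$ with $p+m$.

Several limitations remain. DOME relies on higher moments, and we expect it to be imprecise near the normal model. We have not studied its efficiency or finite-sample behavior. The negative half of Theorem \ref{t3} does not exclude identification of particular laws through features beyond finitely many moments, such as tails. True slopes with zero entries require a separate analysis.

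\section*{Appendix}
Replacing $X_j$ by $\beta_jX_j$, we assume throughout that $\beta=\one$. We write $\kappa=\kappa_m$ and $\partial_i=\partial/\partial x_i$.

\medskip
\noindent{\bf Proof of Theorem \ref{t1}}
\begin{proof}
The case of an isolated vertex and the lower bound were shown in Section 2.2. Assume that no vertex is isolated. A polynomial of degree at most $m$ in $y$ that vanishes at $y=\ell$ has a unique expansion
\begin{equation}\label{expand}
F=\sum_{k=1}^m g_k(x)\,e^k/k!.
\end{equation}
Set $g_0=0$ and $g_k=0$ for $k>m$. Let $\cK^*$ be the space of such $F$ with $\partial_i\partial_jF=0$ on every edge $\{i,j\}$. Then $\cK(\one)\subset\cK^*$, with equality for pair-determined designs.

Comparing powers of $e$ shows that $\partial_i\partial_jF=0$ is equivalent to
\[
g_{k+2}=(\partial_i+\partial_j)g_{k+1}-\partial_i\partial_jg_k\qquad(k\ge0).
\]
Let $h_k(t,t')=\sum_{l=0}^kt^l(t')^{k-l}$. In terms of $\sigma_1=t+t'$ and $\sigma_2=tt'$, we have $h_0=1$, $h_1=\sigma_1$ and $h_{k+1}=\sigma_1h_k-\sigma_2h_{k-1}$. The condition is therefore equivalent to
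\begin{equation}\label{rec}
g_{k+1}=h_k(\partial_i,\partial_j)g_1\qquad(k\ge0).
\end{equation}
So $F\mapsto g_1$ is injective on $\cK^*$. Its image consists of the $g$ for which $h_k(\partial_i,\partial_j)g$ is the same on all edges for every $k$, and is zero for $k\ge m$.

Since $\sigma_2=h_1^2-h_2$, this image is the space annihilated by the homogeneous ideal $I\subset\R[t_1,\dots,t_p]$ generated by the differences between edges of $t_i+t_j$ and of $t_it_j$, together with $h_m(t_i,t_j)$ and $h_{m+1}(t_i,t_j)$. The pairing $(q,g)\mapsto\{q(\partial)g\}(0)$ is nondegenerate in each degree. Hence the image has, in each degree, the same dimension as
\[
\R[t]/I\ \cong\ B[t_1,\dots,t_p]\big/\big(t_i+t_j-\sigma_1,\ t_it_j-\sigma_2:\{i,j\}\text{ an edge}\big).
\]
Here $B=\R[\sigma_1,\sigma_2]/(h_m,h_{m+1})$, with $\deg\sigma_1=1$ and $\deg\sigma_2=2$.

We have $h_{m+1}=th_m+(t')^{m+1}$, and $h_m$ is monic of degree $m$ in $t$. Thus $\R[t,t']/(h_m,h_{m+1})$ has the basis $t^k(t')^l$ with $k<m$ and $l\le m$. This ring is free over $B$ with basis $1,t$. So $B$ has dimension $m(m+1)/2$ and top degree $2m-2$.

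Now eliminate the variables one component at a time. On a bipartite component, they equal a single variable $t$ on one side and $\sigma_1-t$ on the other. The only remaining equation is $t^2-\sigma_1t+\sigma_2=0$. This gives a free extension with basis $1,t$, which doubles the dimension and raises the top degree by one.

On a component with an odd cycle, all variables equal $\sigma_1/2$, and the remaining equation is $\sigma_2=\sigma_1^2/4$. Since $h_m(t,t)=(m+1)t^m$, the presence of such a component replaces $B$ by $\R[\sigma_1]/(\sigma_1^m)$, of dimension $m$.

This gives the stated values for $\dim\cK^*$ and shows $\deg g_1\le2m-2+c$. By (\ref{expand}) and (\ref{rec}), $\deg F\le\deg g_1+1$.
\end{proof}

\noindent{\bf Four lemmas}

\medskip
Let $\cE$ be the affine space of linear functionals $L$ on the polynomials in $x$ of degree at most $N$ that satisfy $L[1]=1$. The law of $X$ gives the point $L[g]=Eg(X)$. Replace $\nu$ by
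\[
\rho(s)=1+\rho_1s+\dots+\rho_ms^m\equiv M_\mu(s)/M_\nu(s)\pmod{s^{m+1}}.
\]
This is a polynomial change of coordinates with polynomial inverse, and $\nu=\mu$ corresponds to $\rho=1$. Put $T_\rho F=\{\rho(\partial_y)F\}(x,\ell)$. By (\ref{taylor}), the equations (\ref{ee}) of degree at most $N$ read
\begin{equation}\label{eq}
L[T_\rho F]=0\qquad(F\in\cK(b),\ \deg F\le N).
\end{equation}
Let $\Theta_E$ be their solution set. Any law with the true observed marginals satisfies (C3), so $\Theta_I\subset\Theta_E$.

For $F=y^ke$ in (\ref{expand}), we have $g_{k+1}=(k+1)!$ and $g_l=0$ for $l>k+1$. By induction on $k$, for $r\in\R^m$,
\begin{equation}\label{tri}
L\Big[\sum_l r_lg_l\Big]=0\ \text{ for }F=e,ye,\dots,y^{m-1}e\quad\Longrightarrow\quad r=0 .
\end{equation}
Since $T_\rho F=\sum_l\rho_lg_l$ on $\cK(\one)$, the only point of $\Theta_E$ with $b=\one$ is $\theta_0$.

For $F\in\cK(\one)$ of degree at most $N$, let $\Psi_F(b,\rho)=L[T_\rho F_b]$. By (\ref{expand}), its derivative at $(\one,1)$ in the direction $(v,r)\in\R^p\times\R^m$ is
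\begin{equation}\label{jac}
L\Big[-g_1\,v^\top x+\sum_kr_kg_k\Big].
\end{equation}
When $\kappa<\infty$, let $\Psi$ collect the $\Psi_F$ over a basis. Among slopes with no zero entry, $\Theta_E$ is the zero set of $\Psi$.

\begin{lemma}\label{l1}
Let $S_0$ be a space of polynomials of degree at most $N$ such that $\cE_0=\{L\in\cE:L|_{S_0}=0\}$ is nonempty. Let $S_z$, $z\in Z$, be a semialgebraic family of such spaces, each of dimension at least $\kappa$ modulo $S_0$. For $L\in\cE_0$ outside a proper algebraic subset, the set $\{z:L|_{S_z}=0\}$ is empty if $\dim Z<\kappa$, and finite if $\dim Z=\kappa$.
\end{lemma}
\begin{proof}
For fixed $z$, the set of $L\in\cE_0$ vanishing on $S_z$ is empty if $1\in S_0+S_z$. Otherwise it is an affine subspace of codimension at least $\kappa$. The set of such pairs $(z,L)$ thus has dimension at most $\dim Z+\dim\cE_0-\kappa$.

Project this set to $\cE_0$. If $\dim Z<\kappa$, the image has less than full dimension. If $\dim Z=\kappa$, the same is true of the set of points with infinite fiber. A semialgebraic set of less than full dimension lies in a proper algebraic subset. For these dimension facts see \cite[Sections 2.8 and 9.3]{BCR}.
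\end{proof}

We take $S_0=\{0\}$ unless stated otherwise. In the next three lemmas, $H$ has no isolated vertex. Define
\[
\mathcal U=\{b:b_i+b_j=0\text{ on every edge}\}=\{b:b^\top x\in\operatorname{span}(u_1,\dots,u_c)\}.
\]

\begin{lemma}\label{l2}
Let $b\ne\one$, and suppose that $m=1$ or $b\notin\mathcal U$. Then $T_\rho$ is injective on $\cK(b)$ for every $\rho$.
\end{lemma}
\begin{proof}
If $T_\rho$ kills a nonzero element of $\cK(b)$, the top homogeneous part $F$ of that element is a nonzero member of $\cK(b)\cap\cK(\one)$. It is divisible by $(y-\ell)(y-b^\top x)$, which is impossible if $m=1$.

Otherwise choose an edge with $b_i+b_j\ne0$, and put
\[
a=y-\sum_{k\ne i,j}x_k,\qquad \gamma=y-\sum_{k\ne i,j}b_kx_k-b_ja .
\]
If $b_i=b_j$, then $\gamma$ is not the zero form, because $b\neq\one$. Fix all variables except $x_i,x_j$ so that $F$ remains a nonzero polynomial and, if $b_i=b_j$, so that $\gamma\ne0$.

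No monomial of $F$ contains both $x_i$ and $x_j$, and $F$ vanishes when $x_i+x_j=a$. So $F=\phi(x_i)-\phi(a-x_j)$ for a nonconstant polynomial $\phi$. Since $F\in\cK(b)$, we have $\phi(\xi)=\phi(\zeta)$ whenever $b_i\xi-b_j\zeta=\gamma$.

If $b_i$ or $b_j$ is zero, this makes $\phi$ constant. If neither is zero, leading coefficients give $|b_i|=|b_j|$, hence $b_i=b_j$. Then $\phi$ has the nonzero period $\gamma/b_j$. Both cases are contradictions.
\end{proof}

\begin{lemma}\label{l3}
For generic $L$, the derivative of $\Psi$ at $(\one,1)$ has rank $\min(\kappa,p+m)$.
\end{lemma}
\begin{proof}
Restrict $v$ to its first $d=\min(p,\kappa-m)$ coordinates. By (\ref{rec}), a nonzero $F\in\cK(\one)$ has $g_1\ne0$ and $\deg g_k\le\deg g_1$. So if $v\ne0$, the polynomial in (\ref{jac}) is nonzero, and these polynomials form a space of dimension $\kappa$.

The unit vectors $(v,r)$ form a set of dimension $d+m-1<\kappa$. By Lemma \ref{l1}, generically none with $v\ne0$ is in the kernel. Those with $v=0$ are excluded by (\ref{tri}). The rank is thus at least $d+m=\min(\kappa,p+m)$.
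\end{proof}

\begin{lemma}\label{l4}
Under (C4), $\Theta_I$ and $\Theta_E$ coincide in a neighborhood of $\theta_0$ that depends only on $\cA,m,\theta_0,Q,J$ and $C_0$.
\end{lemma}
\begin{proof}
Constants $C$ depend only on these quantities. Let $V\subset L^1(Q)$ be the span of the integrable functions of $x_A$, $A\in\cA$. Let $\cW_1$ consist of all $F=\sum_{k=0}^mf_k(x)y^k$ with $f_k\in V$, with norm $\|F\|=\sum_k\|f_k\|_1$.

\emph{Step 1.} We show that, for $b$ near $\one$,
\begin{equation}\label{closed}
\operatorname{dist}\{F,\cK(b)\}\le C\|R_bF\|_1\qquad(F\in\cW_1).
\end{equation}
Let $\Pi_i$ be the orthogonal projection, in the variable $x_i$ on its side of $Q$, onto polynomials of degree at most $2m$. These operators commute and are bounded on $L^1(Q)$.

Fix $i$ and choose an edge $\{i,j\}$. No pattern contains both vertices, so $f_k=a_k+\tilde a_k$, with $a_k$ free of $x_j$ and $\tilde a_k$ free of $x_i$. Choose polynomials $\psi_l(x_j)$ with $\int\psi_lx_j^k\,dx_j=\delta_{kl}$ for $0\le k,l\le m$, and set $w=b^\top x-b_jx_j$. Then
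\[
r_l:=\int\psi_l\,R_bF\,dx_j=b_j^l\sum_{k\ge l}\binom kl w^{k-l}a_k+q_l,
\]
where $q_l$ comes from the $\tilde a_k$ and is a polynomial of degree at most $m$ in $x_i$. Binomial inversion gives
\[
a_k=\sum_{l\ge k}\binom lk(-w)^{l-k}b_j^{-l}(r_l-q_l).
\]
The operator $1-\Pi_i$ kills $\tilde a_k$ and all the terms containing $q_l$. Hence $\|(1-\Pi_i)f_k\|_1\le C\|R_bF\|_1$. With $\Pi=\Pi_1\cdots\Pi_p$, telescoping yields
\begin{equation}\label{tele}
\|F-\Pi F\|\le C\|R_bF\|_1 .
\end{equation}

Now $\Pi F$ lies in the finite-dimensional space $\cW_0$ of elements of $\cW$ with degree at most $2m$ in each $x_i$. By (\ref{tele}), $\cK(b)\subset\cW_0$. Thus $R_b$ has constant nullity $\kappa$ on $\cW_0$ for $b$ near $\one$, and its smallest nonzero singular value is bounded below there. It follows that
\[
\operatorname{dist}\{\Pi F,\cK(b)\}\le C\|R_b\Pi F\|_1\le C(\|R_bF\|_1+\|F-\Pi F\|).
\]
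Together with (\ref{tele}), this proves (\ref{closed}).

\emph{Step 2.} Let $\theta=(b,\nu)\in\Theta_E$, with $\Delta=\|\theta-\theta_0\|$ small. On $\cW_1$ define
\[
\Lambda(F)=\int_Q(T_\rho F-R_bF)\varphi\,dx .
\]
Then $|\Lambda(F)|\le C\Delta\|F\|$, and $\Lambda$ vanishes on $\cK(b)$ by (\ref{eq}) and Theorem \ref{t1}. So (\ref{closed}) gives $|\Lambda(F)|\le C\Delta\|R_bF\|_1$. By the Hahn--Banach theorem, there is $\eta\in L^\infty(Q)$ with $\|\eta\|_\infty\le C\Delta$ and $\Lambda(F)=\int\eta R_bF$. That is,
\begin{equation}\label{hb}
\int\varphi\,T_\rho F=\int(\varphi+\eta)R_bF\qquad(F\in\cW_1).
\end{equation}
For $0\le k\le m$, let $P_k^\nu(y)=M_\nu(\partial_y)y^k$ and
\[
d_k=(\varphi+\eta)P_k^\nu(b^\top x)-\varphi P_k^\mu(\ell).
\]
Then $\|d_k\|_\infty\le C\Delta$. Taking $F=g(x)P_k^\nu(y)$ in (\ref{hb}) shows that $\int gd_k=0$ for every $g\in V$.

\emph{Step 3.} Choose bounded functions $\chi_k$, compactly supported in $J$, with $\int\chi_k(y)y^l\,dy=\delta_{kl}$ for $0\le k,l\le m$. Put
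\[
\tilde f(x,y)=f(x,y)+\sum_{k=0}^md_k(x)\chi_k(y).
\]
By (C4), $\tilde f\ge0$ when $\Delta$ is small. Each $d_k$ is orthogonal to $V$, so $\tilde f$ is a density with the same $(X_A,Y)$-marginals as $f$. Finally,
\[
\int y^k\tilde f(x,y)\,dy=(\varphi+\eta)(x)\,P_k^\nu(b^\top x)\qquad(0\le k\le m).
\]
This says that $\tilde f$ satisfies (\ref{model}) with parameter $(b,\nu)$. Hence $\theta\in\Theta_I$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t2}}
\begin{proof}
\emph{An isolated vertex.} Suppose vertex $1$ is isolated. For every $b$, the relations $x_1^k(y-b^\top x)$ give
\[
L[x_1^k\{\rho_1+(\one-b)^\top x\}]=0\qquad(0\le k\le p).
\]
The matrix with rows $L[x_1^k(1,x^\top)]$ is nonsingular for the uniform law on $p+1$ affinely independent points with distinct first coordinates. It is therefore generically nonsingular. Then $b=\one$, and (\ref{tri}) gives $\Theta_E=\{\theta_0\}$. From now on no vertex is isolated.

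\medskip
\emph{Part (a) and finiteness in (b).} Let $\kappa\ge p+m$. Theorem \ref{t1} gives $c\ge1$. We first exclude $b\in\mathcal U$ when $m\ge2$.

For such $b$ and any $g\in\operatorname{span}(1,z_1,\dots,z_c)$, the coefficient of $x_ix_j$ in $g\,b^\top x$ is zero on every edge. So $(y-b^\top x)g$ and $y(y-b^\top x)g$ lie in $\cK(b)$, and they have degree at most $3\le N$. With $w=\ell-b^\top x$, equation (\ref{eq}) gives
\[
L[g(w+\rho_1)]=0,\qquad L[g\{\ell w+\rho_1(\ell+w)+2\rho_2\}]=0 .
\]
Write $\bar q=q-L[q]$. Taking $g=1$ gives $w+\rho_1=\bar w$. Taking $g=\bar z_a$ then gives
\[
L[\bar z_a\bar w]=0\quad(1\le a\le c),\qquad L[\bar z_1\bar\ell\bar w]=0 .
\]
Since $w$ is $\ell$ minus a combination of the $u_a$, the square matrix with columns
\[
\big(L[\bar z_1\bar q],\dots,L[\bar z_c\bar q],L[\bar z_1\bar\ell\bar q]\big)^\top,\qquad q=u_1,\dots,u_c,\ell,
\]
is singular. Its determinant is a polynomial in $L$ that does not involve $b$.

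This polynomial is nonzero. Indeed, the forms $z_1,\dots,z_c,u_1,\dots,u_c$ are linearly independent, and so are $u_1,\dots,u_c,\ell$. We can therefore choose $L\in\cE$ that vanishes on linear forms and has $L[z_au_{a'}]=\delta_{aa'}$, $L[z_1\ell u_a]=0$ and $L[z_1\ell^2]=1$. The determinant is then $1$. Thus, generically, no solution has $b\in\mathcal U$.

The case $b=\one$ was settled by (\ref{tri}), and Lemma \ref{l2} covers all remaining $(b,\rho)$. The relations of degree at most $N$ form the kernel of a matrix that is continuous in $b$. Its nullity is $\kappa$ on a dense set, so it is at least $\kappa$ for every $b$. The image of this kernel under $T_\rho$ thus has dimension at least $\kappa$. By Lemma \ref{l1}, generically none of the remaining $(b,\rho)$ solves (\ref{eq}) if $\kappa>p+m$, and only finitely many do if $\kappa=p+m$.

\medskip
\emph{Part (c).} By Lemma \ref{l3}, $\Psi$ is generically a submersion at $(\one,1)$. Its zero set is locally a manifold of dimension $p+m-\kappa$. Lemma \ref{l4} identifies this set with $\Theta_I$, and (\ref{tri}) gives the last assertion.

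\medskip
\emph{Non-uniqueness in (b).} Let $\kappa=p+m$. Then $c\ge1$. Also $p\ge3$, because $p=2$ gives $\kappa=m(m+1)\ne m+2$. Take an edge in a bipartite component. Another edge exists, and it misses an endpoint of the first. After relabeling, $x_1$ occurs in $u_1$, and there are edges $\{1,j\}$ and $\{k,l\}$ with $1\notin\{k,l\}$.

By (\ref{rec}), $(\partial_1+\partial_j-\partial_k-\partial_l)g_1=0$ for each $F\in\cK(\one)$. So $g_1$ is constant along a direction transversal to $\{x_1=0\}$. Consequently,
\begin{equation}\label{restr}
F\ne0\quad\Longrightarrow\quad g_1|_{x_1=0}\text{ is nonzero and has the same degree as }g_1 .
\end{equation}

Let $S_0=\{x_1g_1:F\in\cK(\one)\}$ and $Q=[-1,1]^p$. By (\ref{restr}), each nonzero $q\in S_0$ takes both signs in $Q$. The convex function $q\mapsto\int_Q\exp(q)$ therefore tends to infinity along every ray of $S_0$, and has a minimizer $q_*$. By the first-order condition, the density proportional to $\exp(q_*)$ has its moment functional in $\cE_0$.

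Add to this density small polynomials of degree at most $N'$ with integral zero. The resulting densities realize an open set of moment vectors of order $N'$. Their truncations to order $N$ fill an open set $O\subset\cE$ that meets $\cE_0$. With an independent standard normal error, all these laws satisfy (C4) with common constants.

Let $\delta=(1,0,\dots,0)^\top$. For $t\in\R$, $v\in\R^p$ with $v_1=0$, and $r\in\R^m$, define
\[
\Phi(t,v,r;L)=t^{-1}\Psi\Big(\one+t(\delta+v),\ 1+t\sum_kr_ks^k\Big).
\]
This is a polynomial map with $\kappa$ components, and $(t,v,r)$ has $\kappa$ free coordinates. By (\ref{jac}), $\Phi_F(0;L)=-L[x_1g_1]$, which vanishes on $\cE_0$. By (\ref{expand}) and (\ref{jac}), the derivative of $\Phi_F$ at the origin in the direction $(\tau,v,r)$ is
\begin{equation}\label{blow}
L\Big[\tau x_1^2\big(\tfrac12g_2-\partial_1g_1\big)-g_1v^\top x+\sum_kr_kg_k\Big].
\end{equation}

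We claim that this derivative is invertible for generic $L\in O\cap\cE_0$. If $v\ne0$ and $F\ne0$, then by (\ref{restr}) the polynomial in (\ref{blow}) has a nonzero restriction to $\{x_1=0\}$. These polynomials therefore span $\kappa$ dimensions modulo $S_0$. Lemma \ref{l1}, applied on the unit sphere of dimension $\kappa-1$, excludes kernel vectors with $v\ne0$. For a kernel vector with $v=0$, the relation $e$ gives $r_1=0$. The relation $eu_1$ then gives $\tau L[x_1^2]=0$, so $\tau=0$. Finally (\ref{tri}) gives $r=0$.

Fix such a point $L_0\in O\cap\cE_0$. By the implicit function theorem, every $L\in\cE$ near $L_0$ admits a zero $(t,v,r)$ of $\Phi$ that tends to $0$ as $L\to L_0$. If $t=0$, the nonzero vector $(\delta+v,r)$ lies in the kernel of the derivative of $\Psi$. By Lemma \ref{l3}, this happens only on a proper algebraic subset of $\cE$.

For all other $L$ near $L_0$, we obtain a point of $\Theta_E$ close to $\theta_0$ with $b_1=1+t\ne1$. By Lemma \ref{l4}, it belongs to $\Theta_I$. These $L$ form a nonempty open subset of $O$, which proves (b).

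\medskip
\emph{The equivalence.} Laws satisfying (C4) realize an open set of moment vectors of every order, and no nonzero polynomial vanishes on an open set. So (b) and (c) rule out generic identification when $\kappa\le p+m$, while (a) gives it otherwise.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t3}}
\begin{proof}
Suppose $H$ has a bipartite component, and take $m=p+1$. Theorem \ref{t1} gives $\kappa_m\ge2m>p+m$. Under (C3), any competing law in $\cM_\infty$ has finite moments of order $m$, and so lies in $\cM_m$. Theorem \ref{t2}(a) applies.

Now suppose $H$ has no bipartite component, and fix $N'\geq1$. We construct unidentified laws whose moments of $X$ up to order $N'$ fill an open set.

\emph{Step 1.} Let $b$ have no zero entry. Let $\Gamma(t,s)$, $(t,s)\in\R^p\times\R$, be a polynomial of degree at most $d$ such that
\begin{equation}\label{compat}
\{(\partial_s-b^\top\nabla_t)\Gamma\}(0,s)=0\quad\text{for all }s.
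\end{equation}
We claim that there is a polynomial $\tilde q$ of degree at most $d$ with
\begin{equation}\label{ext}
\Gamma(t,s)=\tilde q(t+sb)\quad\text{whenever the support of $t$ is available}.
\end{equation}
Moreover $\|\tilde q\|\le C\|\Gamma\|$ in coefficient norms, with $C$ locally bounded in $b$.

By Theorem \ref{t1}, $\kappa_m=m$ for every $m$, so all relations are combinations of the $y^k(y-b^\top x)$. Take $m=d$ and consider the functional $F\mapsto\{F(\partial_t,\partial_s)\Gamma\}(0)$ on the elements of $\cW$ of degree at most $d$. By (\ref{compat}), it vanishes on the kernel of $R_b$. It therefore has the form $F\mapsto\{(R_bF)(\partial)\tilde q\}(0)$. The norm bound holds because $R_b$ has constant rank. By the chain rule, $\Gamma(t,s)$ and $\tilde q(t+sb)$ have equal coefficients on all monomials with available support in $t$. This is (\ref{ext}).

\emph{Step 2.} Let $b=\one+v$, with $v\ne0$ small and $v^\top\one=0$. The polynomial $\|t+s\one\|^2-\|t+sb\|^2$ is small and satisfies (\ref{compat}). Take the quadratic part of the resulting $\tilde q$. We obtain a positive definite matrix $\Sigma$ with
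\begin{equation}\label{quad}
\|t+s\one\|^2=(t+sb)^\top\Sigma(t+sb)
\end{equation}
whenever the support of $t$ is available. Fix this $b$.

\emph{Step 3.} Let $q_0(\xi)$ be any polynomial of degree at most $N'$ that is close to the constant $1$ and has $q_0(0)=1$. Put $a_0(s)=q_0(s\one)$ and $a_1(s)=v^\top\nabla q_0(s\one)$. Let $\rho$ be the Taylor polynomial of degree $N'$ of $\exp\int_0^sa_1/a_0$, and let $\gamma$ be that of $a_0/\rho$. Then
\[
\rho\gamma-a_0=O(s^{N'+1}),\qquad \rho'\gamma-a_1=O(s^{N'}).
\]
With $\lambda_1=\one^\top\xi/p$ and $\lambda_2=v^\top\xi/\|v\|^2$, define
\[
q(\xi)=q_0(\xi)+(\rho\gamma-a_0)(\lambda_1)+\lambda_2\cdot(\rho'\gamma-a_1)(\lambda_1).
\]
This polynomial agrees with $q_0$ up to degree $N'$. It satisfies $q(s\one)=\rho\gamma$ and $v^\top\nabla q(s\one)=\rho'\gamma$. Hence $q(t+s\one)\rho(s)-1$ satisfies (\ref{compat}). By Step 1, there is a polynomial $q_1$ with
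\begin{equation}\label{poly}
q(t+s\one)\rho(s)=q_1(t+sb)
\end{equation}
whenever the support of $t$ is available. The polynomials $q,\rho,q_1$ have constant term $1$ and degree at most $3N'$, and they tend to $1$ as $q_0\to1$.

\emph{Step 4.} Let $f_0$ and $f_1$ be centered $p$-variate Student densities with scatter matrices $I_p$ and $\Sigma$. Let $h$ be a univariate Student density. Give all three $N'+1$ degrees of freedom. Each derivative of such a density is bounded in absolute value by a constant multiple of the density. So for $q_0$ near $1$, the following are probability densities:
\[
X\sim q(-\partial)f_0,\qquad \varepsilon\sim\rho(-\partial)h,\qquad \tilde X\sim q_1(-\partial)f_1,\qquad\tilde\varepsilon\sim h .
\]
Take these variables independent, and set $Y=\one^\top X+\varepsilon$ and $\tilde Y=b^\top\tilde X+\tilde\varepsilon$.

Write the characteristic function of $f_0$ as $\phi(\|\xi\|^2)$, and that of $h$ as $\hat h$. The characteristic functions of $(X,Y)$ and $(\tilde X,\tilde Y)$ at $(t,s)$ are
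\begin{gather*}
q\{\mathrm i(t+s\one)\}\,\rho(\mathrm is)\,\phi(\|t+s\one\|^2)\,\hat h(s),\\
q_1\{\mathrm i(t+sb)\}\,\phi\{(t+sb)^\top\Sigma(t+sb)\}\,\hat h(s).
\end{gather*}
By (\ref{quad}) and the polynomial identity (\ref{poly}), they agree whenever the support of $t$ is available. The slopes $\one$ and $b$ thus give the same observed laws.

Finally, integration by parts gives $Eg(X)=\int\{q_0(\partial)g\}f_0$ for $\deg g\le N'$. The moments of $X$ up to order $N'$ are therefore an invertible triangular affine function of the nonconstant coefficients of $q_0$. They fill an open set.
\end{proof}

\noindent{\bf Proof of Theorem \ref{t4}}
\begin{proof}
By the proof of Theorem \ref{t2}(a), $\theta_0$ is generically the only zero of $C(\theta)\omega$ in $\Theta$. If no vertex is isolated, Lemma \ref{l3} shows that $G$ generically has full column rank. Otherwise this follows from (\ref{jac}), the nonsingularity of the matrix with rows $L[x_1^k(1,x^\top)]$, and (\ref{tri}).

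For a monomial $w$ involving the covariate set $S$, condition (C1) gives
\[
\hat\omega_w-\omega_w=\frac1n\sum_{i=1}^n\frac{I(S\subset A_i)}{\pi_S}\{w(X^{(i)},Y_i)-\omega_w\}+o_p(n^{-1/2}),
\]
where $X^{(i)}$ is the covariate vector of subject $i$. Hence $\sqrt n(\hat\omega-\omega)\to\mathcal N(0,\Omega)$.

Since $C(\theta)$ is polynomial and $\Theta$ is compact, the objective converges uniformly in probability, and so $\hat\theta\to\theta_0$ in probability. Expanding the first-order condition at $\theta_0$ gives
\[
\sqrt n(\hat\theta-\theta_0)=-\{D+o_p(1)\}\sqrt n(\hat\omega-\omega),
\]
and the result follows.
\end{proof}

\end{document}
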